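\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{A Shorter ROAD to Risk Approximation\\ in High Dimensional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Fan, Feng and Tong on the Regularized Optimal Affine Discriminant (ROAD) asserts that its misclassification rate is close both to that of its oracle and to its plug-in estimate. Bak and Jensen found an error in the proof and recovered the first assertion, under added conditions and at a slower rate. We give a short, elementary proof that attains the original rates and contains the theorem of Bak and Jensen. Once the affine constraint is written as an inequality, the sample feasible set lies between two population feasible sets, and one convex combination finishes the argument. The second assertion is proved as stated, without its eigenvalue assumption. The first is false as stated, even for sample moments. We prove it whenever the variances are bounded and the $L_1$ budget exceeds its minimum by a fixed factor, and we show that our general bound gives a necessary and sufficient condition for convergence at a given rate. A brief proof that the solution path is continuous and piecewise linear is also included.
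\end{abstract}

\section{Introduction}

Gene expression studies ask for classifiers built from thousands of features and few observations. In this regime the plug-in Fisher rule may do no better than a coin toss \citep{BL04}, and the same is true of the independence rule when it keeps every feature \citep{FF08}. \citet{FFT12} proposed the Regularized Optimal Affine Discriminant (ROAD), which uses the whole covariance matrix and controls the noise through an $L_1$ constraint. Related work treats feature selection \citep{KL13}, quadratic projections \citep{FKLX15} and imbalanced classes \citep{MKH21}. Our subject is the risk approximation theorem for ROAD.

Consider two equally likely classes $\mathcal N_p(\bmu_1,\bSigma)$ and $\mathcal N_p(\bmu_2,\bSigma)$, with $\bSigma$ positive definite. Put $\bmu_a=(\bmu_2+\bmu_1)/2$ and $\bmu_d=(\bmu_2-\bmu_1)/2\neq\mathbf 0$. Let $\hat\bmu_a$, $\hat\bmu_d$ and $\hat\bSigma$ be estimators, the last one positive semi-definite. Write $\sigma(\bw)=(\bw^T\bSigma\bw)^{1/2}$, $\hat\sigma(\bw)=(\bw^T\hat\bSigma\bw)^{1/2}$ and $\bar\Phi=1-\Phi$, and let $\|\cdot\|_\infty$ denote the largest absolute entry. For $c\ge1/\|\bmu_d\|_\infty$, the oracle and sample directions are
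\begin{equation}\label{eq:road}
\bw_c=\argmin_{\|\bw\|_1\le c,\ \bw^T\bmu_d=1}\sigma(\bw),\qquad
\hat\bw_c\in\argmin_{\|\bw\|_1\le c,\ \bw^T\hat\bmu_d=1}\hat\sigma(\bw).
\end{equation}
The oracle $\delta$ chooses class 2 when $\bw_c^T(\bX-\bmu_a)>0$, and the ROAD $\hat\delta$ does so when $\hat\bw_c^T(\bX-\hat\bmu_a)>0$. Given the training data, their misclassification rates are
\begin{equation}\label{eq:risk}
W(\delta)=\bar\Phi\Bigl(\frac1{\sigma(\bw_c)}\Bigr),\qquad
W(\hat\delta)=\frac12\sum_{\pm}\bar\Phi\Bigl(\frac{\hat\bw_c^T\bmu_d\pm\hat\bw_c^T(\hat\bmu_a-\bmu_a)}{\sigma(\hat\bw_c)}\Bigr).
\end{equation}
The plug-in estimate of $W(\hat\delta)$ is $W_n(\hat\delta)=\bar\Phi(1/\hat\sigma(\hat\bw_c))$, read as $0$ if $\hat\sigma(\hat\bw_c)=0$. All parameters, including $p$ and $c$, may depend on $n$. The accuracy of the estimators is described by a sequence $a_n\to0$ with
\begin{equation}\label{eq:rates}
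\|\hat\bSigma-\bSigma\|_\infty=O_p(a_n),\qquad
\|\hat\bmu_d-\bmu_d\|_\infty=O_p(a_n),\qquad
\|\hat\bmu_a-\bmu_a\|_\infty=O_p(a_n).
\end{equation}
\citet{FFT12} evaluate $W(\hat\delta)$ as if the midpoint were known. That is the special case $\hat\bmu_a=\bmu_a$, in which the third condition is void. Assuming also that $\lambda_{\min}(\bSigma)$ is bounded away from zero, their Theorem~1 asserts that
\begin{align}
W(\hat\delta)-W(\delta)&=O_p(d_n),\label{eq:first}\\
W_n(\hat\delta)-W(\hat\delta)&=O_p(b_n),\label{eq:second}
\end{align}
where $b_n=(c^2\vee s_c\vee s_c^{(1)})a_n$ and $d_n=b_n\vee\hat s_ca_n$. Here $s_c$, $\hat s_c$ and $s_c^{(1)}$ count the nonzero entries of $\bw_c$, of $\hat\bw_c$, and of the solution $\bw_c^{(1)}$ of the hybrid problem that uses $\bSigma$ and $\hat\bmu_d$.

Assertion \eqref{eq:first} needs a further hypothesis, as two features already show. Take
\[
c=1,\qquad \hat\bSigma=\bSigma=\bI,\qquad \hat\bmu_a=\bmu_a,\qquad \bmu_d=(1,1)^T,\qquad \hat\bmu_d=(1,1-a_n)^T,
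\]
with $0<a_n<1$. Then $\bw_c=(1/2,1/2)^T$, whereas the only feasible point of the sample problem is $(1,0)^T$. The two error rates stay at $\bar\Phi(\sqrt2)\approx7.9\%$ and $\bar\Phi(1)\approx15.9\%$, although $d_n=2a_n\to0$.

The closest earlier work is \citet{BJ14}. These authors identified an invalid inequality in the original proof and pointed out the neglected midpoint term. Assuming $\|\bmu_d\|_\infty>\epsilon$ and $c>\epsilon+1/\|\bmu_d\|_\infty$ for a fixed $\epsilon>0$, they proved
\begin{equation}\label{eq:BJ}
W(\hat\delta)-W(\delta)=O_p\bigl(c^2a_n(1+c^2\|\bSigma\|_\infty)\bigr).
\end{equation}
Theirs is the simplest valid proof that we know. It passes through $\bw_c^{(1)}$ and moves feasible points from one hyperplane to the other by rescaling. A point that would leave the $L_1$ ball is first pulled toward the strongest coordinate, and its norm is checked in two sign cases. The construction is then repeated in the opposite direction, after showing that the margin condition on $c$ also holds in the sample.

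Our proof works with half-spaces, whose intersections with the $L_1$ ball are nested. The sample problem is then compared with the population problem by set inclusion alone. The hybrid problem, the transport between hyperplanes, the sign cases and the sample margin condition are no longer needed, and the factor $c^4$ in \eqref{eq:BJ} returns to $c^2$.

Several ingredients are borrowed. Uniform approximation of a quadratic form on an $L_1$ ball is used by \citet{GR04}, \citet{FZY08} and \citet{FFT12}. Step~1 of our proof, with its Lipschitz bounds for $\bar\Phi$, follows the last of these and \citet{BJ14}. Mixing with a strictly feasible point is a standard device of convex programming \citep{Rob75}, and it underlies the move toward the strongest coordinate in \citet{BJ14}.

Section~\ref{sec:frontier} introduces the population function on which the argument rests. Section~\ref{sec:asym} states the risk approximation theorem, its converse and the solution path property, and Section~\ref{sec:disc} is a short discussion. Proofs are in the appendix; the whole proof of the main theorem is Section~\ref{pf:main}.

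\section{The Risk Frontier of ROAD}\label{sec:frontier}

Let $B=\{\bw:\|\bw\|_1\le c\}$, and let $H(s)=\bar\Phi(1/s)$ with $H(0)=0$. The function $H$ increases from $0$ to $1/2$. Define
\[
r(t)=\min\{H(\sigma(\bw)):\ \bw\in B,\ \bw^T\bmu_d\ge t\},
\]
with $r(t)=1/2$ if the set is empty. This nondecreasing function is the efficient frontier of portfolio theory \citep{Mar56}, drawn on the scale of error rates. Its modulus of continuity at $t=1$ is
\[
\omega(x)=\{r(1+x)-r(1)\}\vee\{r(1)-r(1-x)\},\qquad x\ge0 .
\]

Fix an index $j$ with $|\mu_{d,j}|=\|\bmu_d\|_\infty$, let $\be_j$ be the $j$th unit vector, and put
\[
\gamma=c\|\bmu_d\|_\infty-1,\qquad \bu=c\,\sign(\mu_{d,j})\,\be_j .
\]
Thus $\gamma\ge0$ is the relative amount by which $c$ exceeds its smallest feasible value. The vertex $\bu$ of $B$ satisfies $\bu^T\bmu_d=1+\gamma$ and $\sigma(\bu)=c\,\Sigma_{jj}^{1/2}$.

\section{Asymptotic Properties}\label{sec:asym}

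\subsection{Risk Approximation}

The data enter the bounds through two numbers,
\[
\tau=c^2\|\hat\bSigma-\bSigma\|_\infty,\qquad
\eta=c\,\|\hat\bmu_d-\bmu_d\|_\infty+c\,\|\hat\bmu_a-\bmu_a\|_\infty .
\]
Let $e_n=(c\vee c^2)a_n$. Since $s_c\ge1$, we always have $e_n\le b_n\le d_n$.

\begin{thm}\label{thm:main}
For any minimizer $\hat\bw_c$ in \eqref{eq:road},
\begin{align}
|W_n(\hat\delta)-W(\hat\delta)|&\le\tau+2\eta,\label{eq:A}\\
|W(\hat\delta)-W(\delta)|&\le2\tau+2\eta+\omega(\eta).\label{eq:B}
\end{align}
If $\gamma>0$, then for all $x\ge0$,
\begin{equation}\label{eq:C}
\omega(x)\le\kappa x,\qquad\text{where }\ \kappa=(1\vee c\,\Sigma_{jj}^{1/2})/\gamma .
\end{equation}
Consequently, \eqref{eq:rates} implies $W_n(\hat\delta)-W(\hat\delta)=O_p(e_n)$, and hence \eqref{eq:second}. If in addition
\begin{equation}\label{eq:margin}
1\vee\Sigma_{jj}^{1/2}=O(\gamma),
\end{equation}
then $W(\hat\delta)-W(\delta)=O_p(e_n)$, and hence \eqref{eq:first} holds.
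\end{thm}

\begin{remark}
No eigenvalue bound or sparsity is used. For standardized features, \eqref{eq:margin} says that $c\|\bmu_d\|_\infty\ge1+\epsilon$ for some fixed $\epsilon>0$, while the existence of $\bw_c$ already requires $c\|\bmu_d\|_\infty\ge1$. Without \eqref{eq:margin}, inequality \eqref{eq:B} still gives \eqref{eq:first} whenever $\omega(\eta)=O_p(d_n)$.
\end{remark}

\begin{remark}\label{rem:exist}
The sample problem is feasible when $\eta\le\gamma$, because then $\bu^T\hat\bmu_d\ge1$. When $\eta>\gamma>0$ we have $\kappa\eta>1$. So the bound $|W(\hat\delta)-W(\delta)|\le2\tau+(2+\kappa)\eta$ holds whatever classifier is used in case of infeasibility.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} contains the theorem of \citet{BJ14}. Their condition $c>\epsilon+1/\|\bmu_d\|_\infty$ gives $c>\epsilon$ and $\gamma>\epsilon\|\bmu_d\|_\infty>\epsilon/c$. By \eqref{eq:B} and \eqref{eq:C},
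\[
W(\hat\delta)-W(\delta)=O_p\bigl(c^2a_n(1\vee c\|\bSigma\|_\infty^{1/2})\bigr),
\]
which implies \eqref{eq:BJ}. Their other condition, $\|\bmu_d\|_\infty>\epsilon$, gives $\gamma>\epsilon^2$. With bounded variances the rate then improves to $c^2a_n$.
\end{remark}

\subsection{Sharpness}

Two questions remain about the hypothesis added to \eqref{eq:first}: could another argument avoid the term $\omega(\eta)$, and does the term matter for the usual estimators? The next theorem answers the first. Up to terms of order $e_n$, the bound \eqref{eq:B} is the best that \eqref{eq:rates} allows, for each sequence of populations.

\begin{thm}\label{thm:converse}
Suppose that $ca_n=o(1\wedge\gamma)$, and let $h_n\ge e_n$ be deterministic. Then $W(\hat\delta)-W(\delta)=O_p(h_n)$ for all estimators satisfying \eqref{eq:rates} if and only if $\omega(Mca_n)=O(h_n)$ for every fixed $M>0$.
\end{thm}

For the second question, \eqref{eq:first} can fail for sample moments, with an error of the same order as $\kappa\eta$.

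\begin{prop}\label{prop:sample}
Let $p=2$, $c=1$, $\bSigma=\bI$ and $\bmu_d=(1-3n^{-1/4},\,1+n^{-1/4})^T$. Use the sample means and pooled sample covariance of $n$ observations per class, so that $a_n=n^{-1/2}$ and $d_n\le2n^{-1/2}$. Then $\hat\bw_c$ exists with probability tending to one, and $n^{1/4}\{W(\hat\delta)-W(\delta)\}$ has a nondegenerate normal limit.
\end{prop}

\begin{remark}
The variance in \eqref{eq:margin} cannot be omitted either. Take $c=1$, $\hat\bmu_a=\bmu_a$, $\bmu_d=(1,2)^T$, $\hat\bmu_d=(1-a_n,2)^T$ and $\hat\bSigma=\bSigma=\mathrm{diag}(1,a_n^{-2})$. Here $\gamma=1$, and $\sigma(\bw_c)\le\sigma(\be_1)=1$. The sample constraints force $|w_2|\ge a_n/(1+a_n)$, and they are met by $(1,a_n)^T/(1+a_n)$. Hence $\sigma^2(\hat\bw_c)\le2$, so $\hat\bw_c\to\be_1$, and then $\sigma^2(\hat\bw_c)\to2$. Thus $W(\hat\delta)\to H(\sqrt2)>H(1)\ge W(\delta)$, while $d_n\to0$.
\end{remark}

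\subsection{The Solution Path}

Theorem~5 of \citet{FFT12} describes the population path, and is proved there through three lemmas on the faces of the $L_1$ ball. It is an instance of a classical property of parametric quadratic programs \citep{Mar56}. We include a direct proof, based on the idea of \citet{Rob81} of covering the graph by finitely many convex sets.

\begin{thm}\label{thm:path}
On $[1/\|\bmu_d\|_\infty,\infty)$, the map $c\mapsto\bw_c$ is continuous and piecewise affine, with finitely many pieces.
\end{thm}

\section{Discussion}\label{sec:disc}

\citet{FFT12} singled out the random linear constraint as an essential technical difficulty and left its exact role open. Theorems~\ref{thm:main} and~\ref{thm:converse} describe that role when only the entrywise errors of the estimators are known. Estimating $\bmu_d$ amounts to moving the target level from $1$ to within $1\pm\eta$, and the cost is the resulting change in the population frontier. This is a worst-case statement. Particular estimators may converge faster, especially under sparsity assumptions, and we have not addressed such rates.

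\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The normal density satisfies $z^k\phi(z)\le1/2$ for $z\ge0$ and $k=1,2,3$. It follows that
\begin{equation}\label{eq:lip}
|H(s)-H(s')|\le|s-s'|\wedge|s^2-s'^2|,\qquad
|\bar\Phi(y/s)-H(s)|\le2|y-1|,
\end{equation}
the first for $s,s'\ge0$ and the second for $s>0$ and real $y$. Indeed, $H'(s)=s^{-2}\phi(1/s)\le(1\wedge s)/2$. The second bound is trivial for $y<1/2$, and for $y\ge1/2$ the derivative in $y$ has absolute value $(y/s)\phi(y/s)/y\le1$.

\medskip\noindent\textbf{Step 1 (the plug-in estimate).}
For $\bw\in B$, H\"older's inequality gives $|\hat\sigma^2(\bw)-\sigma^2(\bw)|\le\tau$, so
\begin{equation}\label{eq:unif}
|H(\hat\sigma(\bw))-H(\sigma(\bw))|\le\tau .
\end{equation}
Since $\hat\bw_c^T\hat\bmu_d=1$, both numerators in the formula \eqref{eq:risk} for $W(\hat\delta)$ are within $\eta$ of $1$. Hence $|W(\hat\delta)-H(\sigma(\hat\bw_c))|\le2\eta$ by \eqref{eq:lip}, and \eqref{eq:unif} yields \eqref{eq:A}.

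\medskip\noindent\textbf{Step 2 (nested feasible sets).}
Shrinking a vector keeps it in $B$ and does not increase $\sigma$ or $\hat\sigma$. The minima in \eqref{eq:road} are therefore unchanged when ``$=1$'' is replaced by ``$\ge1$''. In particular, $W(\delta)=r(1)$. For $\bw\in B$,
\[
\bw^T\bmu_d\ge1+\eta\quad\Longrightarrow\quad\bw^T\hat\bmu_d\ge1\quad\Longrightarrow\quad\bw^T\bmu_d\ge1-\eta .
\]
Minimizing over these three nested sets and using \eqref{eq:unif}, we obtain
\[
r(1-\eta)-\tau\le W_n(\hat\delta)\le r(1+\eta)+\tau .
\]
(If the smallest set is empty, the upper bound holds because $H\le1/2$.) Thus $|W_n(\hat\delta)-W(\delta)|\le\tau+\omega(\eta)$, and adding \eqref{eq:A} gives \eqref{eq:B}.

\medskip\noindent\textbf{Step 3 (slope of the frontier).}
Put $\theta=x/\gamma$. If $\theta\ge1$, then $\kappa x\ge1$ and \eqref{eq:C} is trivial. Otherwise let $t\le1$, let $\bw$ attain $r(t)$, and set $\bv=(1-\theta)\bw+\theta\bu\in B$. Since $\sigma$ is a norm,
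\[
\bv^T\bmu_d\ge(1-\theta)t+\theta(1+\gamma)\ge t+x,\qquad
\sigma(\bv)\le\sigma(\bw)+\theta\sigma(\bu)\le\sigma(\bw)+\kappa x .
\]
So $r(t+x)\le r(t)+\kappa x$ by \eqref{eq:lip}. The choices $t=1$ and $t=1-x$ give \eqref{eq:C}.

\medskip
Finally, \eqref{eq:rates} gives $\tau=O_p(c^2a_n)$ and $\eta=O_p(ca_n)$, and \eqref{eq:margin} gives $\kappa=O(1\vee c)$. The stated rates follow. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Sufficiency follows from \eqref{eq:B}, Remark~\ref{rem:exist} and the monotonicity of $\omega$. For necessity, fix $M$ and put $a=Ma_n$ and $x=ca$, so that $0<x<1\wedge\gamma$ for large $n$. Take $\hat\bSigma=\bSigma$ and $\hat\bmu_a=\bmu_a$. We exhibit two choices of $\hat\bmu_d$ with $\|\hat\bmu_d-\bmu_d\|_\infty\le a$. For both, $\hat\bw_c$ exists by Remark~\ref{rem:exist}.

\medskip\noindent\textbf{Step 1 (reaching $r(1-x)$).}
Let $\bw$ attain $r(1-x)$, so that $\bw^T\bmu_d=1-x$, and take $\hat\bmu_d=\bmu_d+a\sign(\bw)$. The number $y=\bw^T\hat\bmu_d=1-x+x\|\bw\|_1/c$ lies in $[1-x,1]$ and is at least $\|\bw\|_1/c$. So $\bw/y$ is feasible for the sample problem, and by \eqref{eq:lip},
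\[
W_n(\hat\delta)\le\bar\Phi(y/\sigma(\bw))\le r(1-x)+2x .
\]

\noindent\textbf{Step 2 (reaching $r(1+x)$).}
Write $r(1+x)=H(s)$ with $s>0$, and let $C=\{\bw\in B:\sigma(\bw)\le s/(1+2x)\}$. Every $\bw\in C$ satisfies $\bw^T\bmu_d-a\|\bw\|_1<1$. Otherwise $y=\bw^T\bmu_d$ would be at least $1\vee\{(1+x)\|\bw\|_1/c\}$. Then $\bv=(1+x)\bw/y$ would lie in $B$ with $\bv^T\bmu_d=1+x$ and $\sigma(\bv)<s$, contradicting the definition of $s$.

By von Neumann's minimax theorem, maximum and minimum may be interchanged for a biaffine function on a product of nonempty compact convex subsets of $\mathbb R^p$. Hence
\[
\min_{\|\bz\|_\infty\le a}\ \max_{\bw\in C}\ \bw^T(\bmu_d-\bz)=\max_{\bw\in C}\ \{\bw^T\bmu_d-a\|\bw\|_1\}<1 .
\]
Take $\hat\bmu_d=\bmu_d-\bz$ for a minimizing $\bz$. Then $\hat\bw_c\notin C$, and by \eqref{eq:lip},
\[
W_n(\hat\delta)\ge\bar\Phi((1+2x)/s)\ge r(1+x)-4x .
\]

For both deterministic choices, the assumed rate and \eqref{eq:A} give $W_n(\hat\delta)=r(1)+O(h_n)$. As $x=O(h_n)$, the two steps yield $\omega(x)=O(h_n)$. \qed

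\subsection{Proof of Proposition \ref{prop:sample}}

Write $(\xi_1,\xi_2)^T=\hat\bmu_d-\bmu_d\sim\mathcal N(\mathbf 0,\bI/(2n))$. With probability tending to one, $0<\hat\mu_{d,1}<1<\hat\mu_{d,2}$. The sample feasible set is then the segment from $(-y,1-y)^T$ to $(x,1-x)^T$, where
\[
y=\frac{\hat\mu_{d,2}-1}{\hat\mu_{d,2}+\hat\mu_{d,1}}=o_p(1),\qquad
x=\frac{\hat\mu_{d,2}-1}{\hat\mu_{d,2}-\hat\mu_{d,1}}=\frac14+\frac{\xi_1+3\xi_2}{4(4n^{-1/4}+\xi_2-\xi_1)} .
\]
Uniformly on this segment, the derivative of $\hat\sigma^2$ in its direction $(\hat\mu_{d,2},-\hat\mu_{d,1})^T$ equals $2(w_1-w_2)+o_p(1)\le-1+o_p(1)$. So $\hat\bw_c=(x,1-x)^T$ with probability tending to one. The same computation without noise gives $\bw_c=(1/4,3/4)^T$ for large $n$.

Let $g(t)=H(\{t^2+(1-t)^2\}^{1/2})$. By Step~1 of Section~\ref{pf:main},
\[
W(\hat\delta)-W(\delta)=g(x)-g(1/4)+O_p(n^{-1/2}).
\]
Now $n^{1/4}(x-1/4)$ converges in law to $\mathcal N(0,5/256)$, and $g'(1/4)\ne0$. The delta method gives the claim. \qed

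\subsection{Proof of Theorem \ref{thm:path}}

The constraint $\|\bw\|_1\le c$ means that $\bz^T\bw\le c$ for all $\bz\in\{-1,1\}^p$. For $A\subseteq\{-1,1\}^p$, put
\[
T_A=\{\bd:\ \bd^T\bmu_d=0,\ \bz^T\bd\le0\text{ for all }\bz\in A\}.
\]
Let $G_A$ be the set of pairs $(c,\bw)$ such that
\[
\|\bw\|_1\le c,\qquad\bw^T\bmu_d=1,\qquad\bz^T\bw=c\ \ (\bz\in A),\qquad\bd^T\bSigma\bw\ge0\ \ (\bd\in T_A).
\]
Each $G_A$ is closed and convex, and their union is the graph of $c\mapsto\bw_c$. To see this, suppose first that $(c,\bw)\in G_A$. Any $\bv$ feasible at $c$ has $\bv-\bw\in T_A$, so
\[
\sigma^2(\bv)\ge\sigma^2(\bw)+2(\bv-\bw)^T\bSigma\bw\ge\sigma^2(\bw),
\]
and $\bw$ is the unique minimizer $\bw_c$. Conversely, given $c$, take $A=\{\bz:\bz^T\bw_c=c\}$. For $\bd\in T_A$, the point $\bw_c+t\bd$ is feasible for small $t>0$. Optimality gives $\bd^T\bSigma\bw_c\ge0$, so $(c,\bw_c)\in G_A$.

A nonempty closed convex subset of the graph of a function of one real variable is the graph of an affine function on a closed interval, possibly degenerate or unbounded. The domain is thus covered by finitely many closed intervals, on each of which $\bw_c$ is affine. This gives both continuity and piecewise linearity. \qed

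\end{document}
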